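# A Short Proof of the Rate Allocation Guarantees for Data Aggregation in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Su, Gao, Yang and Cao allocate rates on an aggregation tree by replacing a non-convex utility maximization problem with a convex one, which they solve by a dual subgradient algorithm. Their main result bounds the loss caused by the replacement and the error of the algorithm. This paper gives a short, self-contained proof of both parts. We assume continuous, nondecreasing, concave utilities, normalized capacities and rate limits below one, and a feasible point of finite utility for the convex problem. As in the original statements, scheduling is exact and the loss bound uses given optimal prices. We first express both capacity regions through link airtimes. We then derive, from one classical telescoping sum, a chain of inequalities that yields the primal error, the dual error and the absence of a duality gap together. No boundary analysis, Slater condition, separation theorem or bound on the prices is needed.

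**Categories and Subject Descriptors:** G.1.6 [Optimization]: Convex programming

**General Terms:** Algorithms, Theory

**Keywords:** Data Aggregation, Network Utility Maximization, Duality, Subgradient Method

## 1. INTRODUCTION

A sensor network saves bandwidth by merging simultaneous readings on their way to the sink. The rate needed by a parent then depends nonlinearly on the rates of its children. Su, Gao, Yang and Cao [1] model the resulting allocation task as a non-convex problem $\mathbf P$, and solve a convex approximation $\widetilde{\mathbf P}$ instead.

Their main result consists of four statements. Theorems 2 and 3 of [1] compare the two problems. Theorems 4 and 5 show that the algorithm, with stepsize $h$ and exact scheduling, comes within $O(h)$ of the dual and primal optimal values of $\widetilde{\mathbf P}$. We ask: *how little convex analysis is enough to prove all four?* A complete proof faces two challenges.

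**Challenge I: the capacity regions differ.** A logarithmic substitution makes the aggregation constraint linear, but it bends the capacity region. In [1], the regions are compared by locating an optimizer on a facet and following two different images of it.

**Challenge II: primal and dual values must be matched.** The loss bound depends on strong duality, which [1] imports under a Slater condition. Moreover, the iterates may violate the constraints, so their utility is meaningful only if their averages become feasible. The usual analyses treat these two points separately.

We meet the first challenge by describing a schedule through the fraction of time each link is active. The comparison becomes a one-variable inequality. For the second, we pass to the limit in the standard subgradient estimate before choosing the comparison price. Every limit point of the averaged iterates is then seen to be feasible, and

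$$\text{its utility}\ \le\ \text{primal optimum}\ \le\ \text{dual optimum}\ \le\ \text{limiting dual value}\ \le\ \text{its utility}+hB,$$

where $B$ does not depend on $h$. The convergence theorems and strong duality can all be read from this chain.

The subgradient estimate itself is classical, and we do not shorten it. The simplification lies in removing the other arguments that a complete proof has so far used alongside it.

Section 2 reviews earlier proofs. Sections 3 and 4 define the two problems, and Section 5 proves the chain. Section 6 deduces Theorems 2–5, numbered as in [1]. Section 7 discusses the savings, an explicit bound and the scope, and Section 8 concludes.

## 2. RELATED WORK

Two lines of work are relevant: the approximation of the aggregation problem, and the analysis of dual subgradient methods.

The model, the substitution, the algorithm and the four guarantees are due to [1]. We know of no other proof of its two approximation theorems. Like [1], we rely on the convexity of $-\ln(1-s)$. Our calculation for Theorem 3 is the one behind the textbook sensitivity inequality [2, Section 5.6], except that we also prove the strong duality it requires.

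For the convergence proofs, [1] refers to Chen, Low, Chiang and Doyle [3]. Nedić and Ozdaglar [4] give finite-time estimates under a Slater condition. Neely obtains the utility bound and asymptotic feasibility without that condition by bounding queue growth [5], and obtains rates when a multiplier exists [6]. A recent presentation is [7, Propositions 2.2–2.4].

The closest argument we know is that of Prakhya, Wang and Yurtsever [8, Proposition 6], who also use one summed inequality with a free comparison price. They assume strong duality and an optimal multiplier. They then derive feasibility from a saddle-point inequality, the Cauchy–Schwarz inequality and a quadratic inequality.

Three ideas in Section 5 are borrowed. The telescoping estimate is the regret bound for projected gradient steps [9]. Deducing a minimax equality from a regret bound follows Freund and Schapire [10]. Taking limit points in an averaged gap inequality is familiar from primal-dual methods, for example [11]. Our contribution is to combine these ideas with the airtime description into one short proof of the whole guarantee.

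## 3. SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 Terminology

Each link of the aggregation tree carries one flow, and we identify the two. The finite set of flows is $\mathcal F=F^S\cup F^A$, where $F^S$ contains the source flows and $F^A$ the aggregation flows. The children of $f\in F^A$ form the set $C(f)$.

Rates lie in $X=\prod_f[m_f,M_f]$, where $0\le m_f\le M_f<1$. Link $f$ has normalized capacity $c_f\in[0,1)$. The strict upper bounds are also needed in [1], whose transformed regions are compact. The virtual links of infinite capacity in [1] have no capacity constraint, so the corresponding capacity coordinates and prices are simply omitted.

An *independent set* is a set of links that may transmit together. Its rate vector equals $c_f$ on these links and zero elsewhere. The *capacity region* $\Pi$ is the convex hull of these rate vectors.

Inequalities and scalar functions act on vectors coordinatewise, and $\circ$ denotes the coordinatewise product.

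### 3.2 Problem Formulation

Each source has a continuous, nondecreasing, concave utility $U_f$. To include logarithms, we allow $U_f(0)=-\infty$, with continuity in the extended sense. The problem is

$$
\begin{aligned}
\mathbf P:\quad \max\ &\sum_{f\in F^S}U_f(x_f)\\
\text{subject to}\ &\ 1-\prod_{e\in C(f)}(1-x_e)\le x_f\qquad(f\in F^A),\\
&\ x\le r,\qquad x\in X,\qquad r\in\Pi .
\end{aligned}\tag{1}
$$

As in [1, Section 4.3], the data availability rule is left out of the optimization. We write $\mathbf P^*$ for the optimal value, and $\mathbf P^*(r)$ for the optimal value when $r$ is fixed. An infeasible problem has value $-\infty$.

## 4. APPROXIMATE PROBLEM

### 4.1 Variable Substitution

Let $\varphi(s)=-\ln(1-s)$, $\widetilde X=\varphi(X)$ and $\tilde c=\varphi(c)$. For $z=(\tilde x,\tilde r)$, define

$$W(z)=\sum_{f\in F^S}U_f(1-e^{-\tilde x_f}),\qquad
g(z)=\bigg(\tilde x-\tilde r,\ \Big(\sum_{e\in C(f)}\tilde x_e-\tilde x_f\Big)_{f\in F^A}\bigg).$$

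The map $g$ is linear and $W$ is continuous. Each term of $W$ is a nondecreasing concave function of a concave function, so $W$ is concave.

For a nonempty compact convex set $R$ of capacity vectors, consider

$$\widetilde{\mathbf P}(R):\quad\max\ W(z)\quad\text{subject to}\quad g(z)\le0,\quad z\in\widetilde X\times R,\tag{2}$$

and call its value $\widetilde{\mathbf P}^*(R)$. When $R$ is a single point, we write that point in place of $R$.

Under $\tilde x=\varphi(x)$, the aggregation constraint in (1) is equivalent to $\sum_{e\in C(f)}\tilde x_e\le\tilde x_f$. Likewise, $x\le r$ is equivalent to $\tilde x\le\varphi(r)$. The utility is unchanged, so

$$\mathbf P^*(r)=\widetilde{\mathbf P}^*(\varphi(r))\qquad(r\in\Pi).\tag{3}$$

The *approximate problem* of [1] is $\widetilde{\mathbf P}=\widetilde{\mathbf P}(\widetilde\Pi)$, where $\widetilde\Pi$ is defined like $\Pi$ with $\tilde c$ in place of $c$. Its value is $\widetilde{\mathbf P}^*$. Throughout, we assume that it has a feasible point of finite utility.

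### 4.2 Airtimes

Let $\mathcal A$ be the convex hull of the indicator vectors of the independent sets. For $p\in\mathcal A$, the entry $p_f\in[0,1]$ is the *airtime* of link $f$. Scaling coordinates commutes with convex combinations, so

$$\Pi=\{p\circ c:p\in\mathcal A\},\qquad\widetilde\Pi=\{p\circ\tilde c:p\in\mathcal A\}.\tag{4}$$

In the language of [1], the *linear mapping point* of $p\circ\tilde c$ is $p\circ c$, and the *genuine mapping point* of $p\circ c$ is $\varphi(p\circ c)$. Since $\varphi$ is convex and $\varphi(0)=0$,

$$\varphi(as)\le a\,\varphi(s)\qquad(0\le a\le1,\ \ 0\le s<1).\tag{5}$$

## 5. DUAL DECOMPOSITION

### 5.1 The Dual Problem

Let $\mu=(\mu^\alpha,\mu^\beta)\ge0$ hold the prices of the two blocks of $g$. Define

$$L(z,\mu)=W(z)-\mu\cdot g(z),\qquad D_R(\mu)=\max_{z\in\widetilde X\times R}L(z,\mu),\qquad D_R^*=\inf_{\mu\ge0}D_R(\mu).$$

The maximum is attained and finite, because the domain is compact and $W$ is continuous and finite somewhere on it. As a maximum of affine functions, $D_R$ is convex. Every feasible $z$ satisfies $W(z)\le L(z,\mu)\le D_R(\mu)$, which gives weak duality:

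$$\widetilde{\mathbf P}^*(R)\le D_R^*.\tag{6}$$

### 5.2 Subgradient Algorithm

Given $h>0$ and any $\mu(1)\ge0$, the algorithm repeats

$$z(t)\in\arg\max_{z\in\widetilde X\times R}L(z,\mu(t)),\qquad\mu(t+1)=\big[\mu(t)+h\,g(z(t))\big]^+,\tag{7}$$

breaking ties arbitrarily. For $R=\widetilde\Pi$, this is the algorithm of [1, Section 6.5]: the maximization splits into one problem per flow and a maximum-weight scheduling problem.

Let $\bar z(T)$ and $\bar\mu(T)$ be the averages over $t=1,\dots,T$. Fix $B>0$ such that $\|g\|^2\le2B$ on $\widetilde X\times R$, in the Euclidean norm. This constant depends on neither $h$ nor $\mu(1)$.

### 5.3 A Chain of Inequalities

The next theorem contains all the convergence and duality analysis that we need.

**Theorem 1.** Suppose $D_R^*>-\infty$. Take any sequence of times $T\to\infty$ along which $\bar z(T)$ converges. Let $z$ be its limit, and let $d=\limsup D_R(\bar\mu(T))$ along that sequence. Then $z$ is feasible for $\widetilde{\mathbf P}(R)$, and

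$$W(z)\ \le\ \widetilde{\mathbf P}^*(R)\ \le\ D_R^*\ \le\ d\ \le\ W(z)+hB.\tag{8}$$

Consequently, $\widetilde{\mathbf P}^*(R)=D_R^*$.

PROOF. Fix a price vector $\nu\ge0$. Replacing a negative coordinate by zero cannot increase the distance to $\nu$. Since $L(z(t),\mu(t))=D_R(\mu(t))$, the update (7) gives

$$
\begin{aligned}
\|\mu(t+1)-\nu\|^2-\|\mu(t)-\nu\|^2&\le2h\,(\mu(t)-\nu)\cdot g(z(t))+2h^2B\\
&=2h\,\big[L(z(t),\nu)-D_R(\mu(t))+hB\big].
\end{aligned}
$$

Sum over $t\le T$ and divide by $2hT$. As $D_R$ is convex and $L(\cdot,\nu)$ is concave,

$$D_R(\bar\mu(T))\le L(\bar z(T),\nu)+hB+\frac{\|\mu(1)-\nu\|^2}{2hT}.\tag{9}$$

Passing to the limit along the chosen sequence yields

$$D_R^*\le d\le W(z)-\nu\cdot g(z)+hB\qquad\text{for every }\nu\ge0.\tag{10}$$

If a coordinate of $g(z)$ were positive, increasing that coordinate of $\nu$ would send the right side to $-\infty$. Hence $g(z)\le0$. So $z$ is feasible, which is the first inequality in (8). The second is (6), and the last two are (10) at $\nu=0$.

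By compactness, a convergent sequence of averages exists for every $h>0$. Thus $0\le D_R^*-\widetilde{\mathbf P}^*(R)\le hB$ for every $h>0$, and the two values coincide. □

## 6. PERFORMANCE GUARANTEES

### 6.1 Approximation Analysis

We first show that the approximate problem is a relaxation of the original one, and then bound the loss from using its schedule.

**Theorem 2.** $\mathbf P^*\le\widetilde{\mathbf P}^*$.

PROOF. By (4), any feasible point of $\mathbf P$ has the form $(x,p\circ c)$ with $p\in\mathcal A$. By (5), $\varphi(x)\le\varphi(p\circ c)\le p\circ\tilde c$. So $(\varphi(x),p\circ\tilde c)$ is feasible for $\widetilde{\mathbf P}$ and has the same utility. □

**Theorem 3.** Let $z=(\tilde x,\tilde r)$ be feasible for $\widetilde{\mathbf P}$, with $W(z)\ge\widetilde{\mathbf P}^*-\varepsilon$ for some $\varepsilon\ge0$. Write $\tilde r=p\circ\tilde c$ with $p\in\mathcal A$, and put $\tilde r_0=\varphi(p\circ c)$. If $\lambda=(\lambda^\alpha,\lambda^\beta)\ge0$ minimizes $D_{\tilde r_0}$, then

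$$\mathbf P^*-\mathbf P^*(p\circ c)\le\varepsilon+\lambda^\alpha\cdot(\tilde r-\tilde r_0).$$

PROOF. The value $D^*_{\tilde r_0}=D_{\tilde r_0}(\lambda)$ is finite, so it equals $\mathbf P^*(p\circ c)$ by Theorem 1 and (3). Using Theorem 2 and $g(z)\le0$, we obtain

$$
\begin{aligned}
\mathbf P^*-\varepsilon\le W(z)\le L(z,\lambda)&=L((\tilde x,\tilde r_0),\lambda)+\lambda^\alpha\cdot(\tilde r-\tilde r_0)\\
&\le\mathbf P^*(p\circ c)+\lambda^\alpha\cdot(\tilde r-\tilde r_0).\qquad\square
\end{aligned}
$$

The case $\varepsilon=0$ is Theorem 3 of [1], where $\tilde r$, $\lambda^\alpha$ and $\mathbf P^*(p\circ c)$ are written $\tilde r^*$, $\mu^{\alpha*}$ and $\hat{\mathbf P}^*$. The vector $\tilde r-\tilde r_0$ is nonnegative by (5).

### 6.2 Convergence Analysis

We now run (7) with $R=\widetilde\Pi$ and drop the subscript on $D$. Theorem 1 applies because $D^*\ge\widetilde{\mathbf P}^*>-\infty$.

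**Theorem 4.** $\displaystyle\limsup_{T\to\infty}D(\bar\mu(T))\le D^*+hB$.

PROOF. Choose times realizing the upper limit, and pass to a subsequence along which $\bar z(T)$ converges to some $z$. By (8), $d\le W(z)+hB\le D^*+hB$. □

**Theorem 5.** Every limit point of $\bar z(T)$ is feasible for $\widetilde{\mathbf P}$, and

$$\liminf_{T\to\infty}W(\bar z(T))\ge\widetilde{\mathbf P}^*-hB.$$

PROOF. By Theorem 1, every limit point $z$ is feasible and has $W(z)\ge\widetilde{\mathbf P}^*-hB$. By compactness and continuity, the lower limit equals $W(z)$ for one such point. □

These are inequalities (13) and (14) of [1], since $D^*=D(\mu^*)$ for any optimal price vector $\mu^*$, and $W(\bar z(T))$ is the objective at the averaged transformed rates. The feasibility statement adds a further conclusion: Theorem 3 applies, with $\varepsilon=hB$, to the limiting schedules that the algorithm produces.

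## 7. DISCUSSIONS

### 7.1 Comparison with Earlier Proofs

| Step | Earlier route | Route here |
|---|---|---|
| $\mathbf P^*\le\widetilde{\mathbf P}^*$ | Boundary theorem, facet representation, Jensen's inequality and monotonicity of the optimal value [1] | Inequality (5) |
| No duality gap | Slater condition and a separation theorem [1, 2], or a hypothesis [7, 8] | Let $h\to0$ in (8) |
| Feasible averages | A bound on price growth and a further sum [4–7], or a multiplier and a quadratic inequality [8] | $\nu$ is arbitrary in (10) |
| Dual and primal errors | Two sums [7], or one sum at two comparison prices [8] | Two parts of (8) |

The main savings are in the first three rows. The two error bounds alone already follow quickly from (9), by the known choices $\nu=\mu^*$ and $\nu=0$. The longer arguments in [4, 6–8] also give finite-time rates of feasibility, which neither [1] nor this paper claims.

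### 7.2 A Loss Bound Without Prices

The bound of Theorem 3 contains a price vector that may grow as capacities shrink. For logarithmic utilities, [1] observes by simulation that the loss nevertheless becomes small. Airtimes give a direct proof when there are no minimum rates.

**Proposition 6.** Suppose $m_f=0$ and $c_f\le\bar c$ for all $f$, where $0<\bar c<1$. Let $U_f=w_f\ln$ with $w_f>0$, and put $\theta=\bar c/\varphi(\bar c)$. For $z$, $p$ and $\varepsilon$ as in Theorem 3,

$$\mathbf P^*-\mathbf P^*(p\circ c)\le\varepsilon+\ln(1/\theta)\sum_{f\in F^S}w_f.$$

PROOF. Inequality (5) with $s=\bar c$ and $a=c_f/\bar c$ gives $\theta\tilde c\le c$. Since $s\le\varphi(s)$, we have $\theta\le1$ and $\theta\tilde x\le p\circ c\le\tilde r_0$. The aggregation constraints are homogeneous and $\theta\tilde x\in\widetilde X$, so $(\theta\tilde x,\tilde r_0)$ is feasible for $\widetilde{\mathbf P}(\tilde r_0)$.

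By concavity, $1-e^{-\theta s}\ge\theta(1-e^{-s})$ for $s\ge0$. The utility of this point is therefore at least $W(z)-\ln(1/\theta)\sum_fw_f$. Now apply (3) and Theorem 2. □

As $\bar c\to0$, we have $\theta\to1$, so the second term of the bound vanishes.

### 7.3 Scope

Theorems 4 and 5 concern exact maximizers, as specified in [1, Section 6.5]. They do not cover the factor-two matching routine that [1] suggests for implementation.

We do not use Theorem 1 of [1], which places the optimum on the boundary of the capacity region. That statement holds for some optimal capacity vector, but need not hold for all of them. For a single link with $0<M_f<c_f$, every $r_f\in[M_f,c_f]$ is optimal.

## 8. CONCLUSIONS

The approximation and convergence guarantees of [1] follow from a one-variable convexity inequality and one telescoping sum. The first compares the two capacity regions. The second, taken to the limit, gives feasibility, both error bounds and the equality of primal and dual values on which the loss bound rests.
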